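# SUMS AND INTERSECTIONS OF CLOSED CONVEX SETS OF MOTZKIN AND MINKOWSKI TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed convex sets can be assembled from generalized Minkowski sets and Motzkin decomposable sets. Finite sums are characterized completely: a closed convex set fails to be such a sum exactly when it contains no line and a sequence of its extreme points tends to infinity in the direction of one of its half-line faces. If finite intersections are also allowed, then all closed convex subsets of $\mathbb R^n$ are obtained if and only if $n\le2$. In every higher dimension an explicit spectrahedron is left out.

## 1 Introduction

By Minkowski's theorem, a compact convex set in $\mathbb R^n$ is the convex hull of its extreme points, and by Motzkin's theorem a polyhedron is the sum of a polytope and a cone. The closed convex sets which satisfy the first conclusion are the *Minkowski sets* of Martínez-Legaz and Pintea [7], who later allowed for lines by introducing the *generalized Minkowski sets* [8]. The sums of a compact convex set and a closed convex cone are the *Motzkin decomposable sets* [3, 4]. These two types, which are studied side by side in [8], are unbounded in opposite ways. In the absence of lines, the first has no half-line faces, whereas the second has no unbounded sequence of extreme points. It is natural to ask whether every closed convex set can be put together from pieces of the two types. To our knowledge, this question has not been considered.

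The closest earlier result is Klee's theorem [6], by which a closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points. That hull need not be closed, however, and its closure need not be a Minkowski set. The extensions of Motzkin decomposability in [1, 5, 9] relax closedness or exactness, but keep the nonconic summand bounded. Moldovan and Pintea [10] give sufficient conditions for addition to preserve Motzkin decomposability, and for it to preserve a special class of generalized Minkowski sets. Here the two types are mixed.

In the second section we determine when a Minkowski set can be inserted between two closed convex sets. The third section uses this to characterize the finite sums of sets of the two types, to describe their components, and to treat epigraphs. Intersections are introduced in the fourth section, where one of them is shown to suffice in the plane. In the last section we prove that, from dimension three on, no finite number of sums and intersections suffices.

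## 2 Definitions and preliminary results

We follow the terminology of [11]. For a nonempty closed convex set $C\subseteq\mathbb R^n$, we write $0^+C$ for its recession cone, $\operatorname{lin}C$ for its lineality, $\operatorname{ext}C$ for the set of its extreme points and $N_C(x)$ for its normal cone at $x$. The set $C$ counts as one of its own faces. It is *line-free* if $\operatorname{lin}C=\{0\}$. The closed unit ball is denoted by $B$. All cones contain the origin, and $\operatorname{cone}X$ is the convex cone generated by $X$.

**Definition 2.1.** A nonempty closed convex set $C$ is a *Minkowski set* if $C=\operatorname{conv}\operatorname{ext}C$, and a *generalized Minkowski set* if it is the convex hull of its minimal nonempty faces. It is *Motzkin decomposable* if it is the sum of a compact convex set and a closed convex cone.

By [8, Theorem 17], $C$ is generalized Minkowski if and only if $C\cap(\operatorname{lin}C)^\perp$ is Minkowski. The Minkowski sets are thus the line-free generalized Minkowski sets.

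For line-free $C$, let $R(C)$ be the set of unit vectors $d$ such that some half-line $x+\mathbb R_+d$ is a face of $C$. Klee's theorem ([6], [11, Theorem 18.5]) states that
$$
C=\operatorname{conv}\operatorname{ext}C+\operatorname{cone}R(C).\tag{1}
$$
Moreover, a face of a Minkowski set is the convex hull of its own extreme points. Hence a line-free set $C$ is Minkowski if and only if all its one-dimensional faces are bounded. Formula (1) also gives the line-free case of the main result of [4]: $C$ is Motzkin decomposable if and only if $\operatorname{ext}C$ is bounded.

**Theorem 1.** *Let $A\subseteq C\subseteq\mathbb R^n$ be nonempty closed convex sets, with $A$ line-free. The following statements are equivalent:*

1. *There is a Minkowski set $M$ with $A\subseteq M\subseteq C$.*
2. *Every one-dimensional face of $C$ has bounded intersection with $A$.*
3. *For every $\varepsilon>0$ there is a Minkowski set $M$ with $A\subseteq M\subseteq C\cap(A+\varepsilon B)$.*

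**Corollary 2.** *If a closed convex set $C$ contains a line, then $C=M+\operatorname{lin}C$ for some Minkowski set $M$.*

*Proof.* Let $A:=C\cap(\operatorname{lin}C)^\perp$. A one-dimensional face of $C$ is a translate of $\operatorname{lin}C$, so it meets $A$ in one point. Theorem 1 gives a Minkowski set $M$ between $A$ and $C$, and $C=A+\operatorname{lin}C\subseteq M+\operatorname{lin}C\subseteq C$. ∎

The case of a half-plane appears in [8, Remark 4.1]. The proof of Theorem 1 uses the following standard fact.

**Lemma 3.** *If $C$ is a nonempty line-free closed convex set, there is a linear function $\ell$ such that $\ell(d)>\|d\|$ for all $d\in0^+C\setminus\{0\}$ and $\|\cdot\|-\ell$ is bounded above on $C$.*

*Proof.* Since $0^+C$ is closed and pointed, some linear function has the first property. If $\|x_k\|-\ell(x_k)\to\infty$ with $x_k\in C$, then $\|x_k\|\to\infty$. A cluster point $d$ of $x_k/\|x_k\|$ is then a unit vector of $0^+C$ with $\ell(d)\le1$, which is impossible. ∎

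*Proof of Theorem 1.* The implication [3 ⟹ 1] is trivial.

[1 ⟹ 2] If $F$ is a one-dimensional face of $C$, then $F\cap M$ is a face of $M$ of dimension at most one. It is therefore bounded, and it contains $F\cap A$.

[2 ⟹ 3] The closed convex set $C':=C\cap(A+\varepsilon B)$ has the same recession cone $K$ as $A$. Apply Lemma 3 to $C'$ and put
$$
\psi(x):=1-\exp\Big(\inf_{C'}\ell-\ell(x)\Big).
$$
This function is continuous and concave, maps $C'$ into $[0,1)$, and satisfies $\psi(x+d)>\psi(x)$ for $d\in K\setminus\{0\}$. The set
$$
G:=\{((1-t)a+tc,\,t):a\in A,\ c\in C',\ 0\le t\le1\}
$$
is the convex hull of $A\times\{0\}$ and $C'\times\{1\}$. These sets have the same recession cone, so $G$ is closed [11, Corollary 9.8.1]. Define
$$
M:=\{x:(x,t)\in G\text{ for some }t\le\psi(x)\}.
$$
Then $M$ is convex, and it is closed because $t$ ranges in a compact interval. We have $A\subseteq M\subseteq C'$, so $M$ is line-free and $0^+M=K$.

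Suppose that $M$ has a half-line face $x+\mathbb R_+d$, and let $y:=x+d$. Choose $s\le\psi(x)$ with $(x,s)\in G$. As $d\in K$, we also have $(y,s)\in G$. Thus
$$
y=(1-s)a+sc,\qquad a\in A,\quad c\in C',\quad 0\le s<\psi(y)<1.\tag{2}
$$
We claim that
$$
\text{for every }z\in C,\qquad y+\lambda(z-y)\in M\quad\text{for all small }\lambda>0.\tag{3}
$$
By (2), the distance from $y$ to $A$ is at most $s\varepsilon<\varepsilon$. After moving $z$ towards $y$, we may therefore assume that $z\in C'$. Then $(z,1)\in G$, whence
$$
\big(y+\lambda(z-y),\,(1-\lambda)s+\lambda\big)\in G\qquad(0\le\lambda\le1).
$$
Since $s<\psi(y)$ and $\psi$ is continuous, (3) follows.

Let $F$ be the face of $C$ which has $y$ in its relative interior. It contains $x+\mathbb R_+d$. For $z\in F$, (3) gives $y\pm\lambda(z-y)\in M$ for small $\lambda>0$. As $x+\mathbb R_+d$ is a face of $M$, the vector $z-y$ is parallel to $d$. Hence $\dim F=1$. By (2) we have $a\in F$, and so $a+\mathbb R_+d\subseteq F\cap A$. This contradicts 2. Consequently $M$ is a Minkowski set. ∎

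## 3 Closed convex sets which are sums of a Minkowski set and a cone

In this section we characterize the finite sums of sets of the two types, and then pass to their components and to epigraphs. By Corollary 2, only line-free sets can fail to be such sums.

**Definition 3.1.** For a nonempty line-free closed convex set $C$, we denote by $E(C)$ the set of all limits of sequences $x_k/\|x_k\|$ with $x_k\in\operatorname{ext}C$ and $\|x_k\|\to\infty$. We also put $A(C):=\operatorname{cl}\operatorname{conv}\operatorname{ext}C$.

The set $E(C)$ is a compact subset of $0^+C$. It is empty exactly when $C$ is Motzkin decomposable, just as $R(C)$ is empty exactly when $C$ is Minkowski.

**Theorem 4.** *For a nonempty line-free closed convex set $C\subseteq\mathbb R^n$, the following statements are equivalent:*

1. *$C$ is the closure of a finite sum of sets, each of which is generalized Minkowski or Motzkin decomposable.*
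2. *$C=M+0^+C$ for some Minkowski set $M$.*
3. *$R(C)\cap E(C)=\emptyset$.*

**Remark 3.1.** The set $H:=\{(x,y):x\ge0,\ y\ge x^2\}$ has $R(H)=E(H)=\{(0,1)\}$, so it admits no such decomposition. The set $C:=H+\mathbb R_+(-1,1)$ does admit one, with $M$ the epigraph of $x^2+\max\{-x,0\}$. Here $A(C)=H$ is not Minkowski, so the decomposition cannot be obtained by closing the first summand in (1).

Two lemmas are needed. The first collects standard properties of sums (compare [11, Section 9]).

**Lemma 5.** *Let $C_1,\dots,C_p$ be nonempty closed convex sets such that $C:=\operatorname{cl}(C_1+\dots+C_p)$ is line-free.*

1. *There is a constant $\kappa$ such that $\|x_i\|\le\kappa(1+\|x_1+\dots+x_p\|)$ for all $i$, whenever $x_1\in C_1,\dots,x_p\in C_p$. Consequently $C=C_1+\dots+C_p$.*
2. *If $F$ is a nonempty face of $C$, then*
$$
F_i:=\Big\{y\in C_i:y+z\in F\text{ for some }z\in\sum_{j\ne i}C_j\Big\}
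$$
*is a face of $C_i$, and a translate of $F_i$ lies in $F$. In particular, an extreme point of $C$ has a unique decomposition, whose terms are extreme points of the sets $C_i$.*

*Proof.* Take $\ell$ as in Lemma 3. A translate of $C_i$ lies in $C$, so $\|\cdot\|-\ell$ is bounded above on $C_i$. Adding these bounds gives $\sum\|x_i\|\le\ell(\sum x_i)+\beta$ for a constant $\beta$. This proves the estimate, and the sum is then closed by compactness.

It is immediate that $F_i$ is a face of $C_i$. Let $y+z$ and $y'+z'$ belong to $F$, with $y,y'\in C_i$ and $z,z'\in\sum_{j\ne i}C_j$. Their midpoint is also the midpoint of $y'+z$ and $y+z'$, so $y'+z\in F$. Thus $F_i+z\subseteq F$. ∎

**Lemma 6.** *Let $C$ be a nonempty line-free closed convex set and $d\in R(C)$. Then $\mathbb R_+d$ is a face of $0^+C$. If $d\notin E(C)$, then $d\notin0^+A(C)$.*

*Proof.* Let $x+\mathbb R_+d$ be a face of $C$, and let $d=d_1+d_2$ with $d_1,d_2\in0^+C$. Since $x+d$ is the midpoint of $x+2d_1$ and $x+2d_2$, we get $d_1,d_2\in\mathbb R_+d$.

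If $d\notin E(C)$, it follows that $d\notin\operatorname{cone}E(C)$. This cone is closed, since $E(C)$ is compact and the function $\ell$ of Lemma 3 exceeds $1$ on it. So some linear function is positive at $d$ and nonpositive on $E(C)$. By subtracting a small positive multiple of $\ell$, we obtain one which is positive at $d$ and negative on $E(C)$. By the definition of $E(C)$, this function is bounded above on $\operatorname{ext}C$, and hence on $A(C)$. Therefore $d\notin0^+A(C)$. ∎

*Proof of Theorem 4.* The implication [2 ⟹ 1] is trivial.

[1 ⟹ 3] By Lemma 5, $C=C_1+\dots+C_p$, with line-free summands of the two types. Suppose that $d\in R(C)\cap E(C)$. Choose $x_k\in\operatorname{ext}C$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. Lemma 5 allows us to write $x_k=\sum_i x_{k,i}$ with $x_{k,i}\in\operatorname{ext}C_i$, and to pass to a subsequence along which
$$
x_{k,i}/\|x_k\|\longrightarrow d_i\in0^+C_i\subseteq0^+C\qquad(i=1,\dots,p).
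$$
Since $\sum d_i=d$, Lemma 6 shows that some $d_i$ is a positive multiple of $d$. For this $i$ the set $\operatorname{ext}C_i$ is unbounded. Hence $C_i$ is not Motzkin decomposable, and must be Minkowski.

Now take a half-line face $F$ of $C$ with direction $d$. The face $F_i$ of $C_i$ given by Lemma 5 is nonempty and has dimension at most one. As $d\in0^+C_i\cap0^+F$, its definition gives $F_i+\mathbb R_+d\subseteq F_i$. A Minkowski set has no such face.

[3 ⟹ 2] By Lemma 6, no half-line face of $C$ has unbounded intersection with $A(C)$. Theorem 1 provides a Minkowski set $M$ with $A(C)\subseteq M\subseteq C$, and (1) gives $C\subseteq M+0^+C\subseteq C$. ∎

Call a Minkowski set $M$ a *Minkowski component* of $C$ if $C=M+K$ for some closed convex cone $K$.

**Proposition 7.** *Let $C$ satisfy the conditions of Theorem 4. For a Minkowski set $M$ and a closed convex cone $K$, one has $C=M+K$ if and only if*
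$$
A(C)\subseteq M\subseteq C\qquad\text{and}\qquad R(C)\subseteq K\subseteq0^+C.
$$
*The intersection of all Minkowski components of $C$ is $A(C)$. A minimal Minkowski component exists if and only if $A(C)$ is a Minkowski set.*

*Proof.* The inclusions are sufficient by (1). Conversely, let $C=M+K$. Clearly $M\subseteq C$ and $K\subseteq0^+C$. If $x+k$ is extreme in $C$, with $x\in M$ and $k\in K$, then $k=0$, because $x$ and $x+2k$ belong to $C$. Thus $A(C)\subseteq M$.

If $F$ is a half-line face of $C$ with direction $d$, then $F\subseteq F_1+F_2$, where $F_1$ and $F_2$ are the faces of $M$ and $K$ given by Lemma 5. The face $F_1$ has dimension at most one, so it is bounded. Hence $F_2$ is a half-line with direction $d$, and $d\in K$.

Finally, let $M$ be any Minkowski component. Theorem 1, applied to $A(C)\subseteq M$, gives a Minkowski component inside $M\cap(A(C)+\varepsilon B)$ for every $\varepsilon>0$. The last two assertions follow. ∎

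A line-free Motzkin decomposable set always has a smallest compact component, namely $A(C)$. By contrast, the planar set $C$ of Remark 3.1 has no minimal Minkowski component.

The obstruction in Theorem 4 returns for sets with lines if the first summand is required to carry the whole lineality.

**Corollary 8.** *Let $C$ be a nonempty closed convex set, $L:=\operatorname{lin}C$ and $C':=C\cap L^\perp$. Then $C$ is the sum of a generalized Minkowski set with lineality $L$ and a Motzkin decomposable set if and only if $R(C')\cap E(C')=\emptyset$.*

*Proof.* Project such a decomposition $C=M+Z$ orthogonally onto $L^\perp$. The images of $C$ and $M$ are $C'$ and the Minkowski set $M\cap L^\perp$, and the closure of the image of $Z$ is Motzkin decomposable. So $C'$ satisfies statement 1 of Theorem 4. Conversely, if $C'=M'+0^+C'$ with $M'$ Minkowski, then $C=(M'+L)+0^+C'$ is a decomposition of the required kind. ∎

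We close the section with the version for functions. A *Minkowski function* is a lower semicontinuous proper convex function whose epigraph is a Minkowski set. We write $\square$ for infimal convolution and $f0^+$ for the recession function of $f$, whose epigraph is $0^+\operatorname{epi}f$.

**Corollary 9.** *Let $f$ be a lower semicontinuous proper convex function with line-free epigraph $C$. Then $f=g\,\square\,f0^+$ for some Minkowski function $g$ if and only if $\operatorname{dom}f$ has no extreme point and $R(C)\cap E(C)=\emptyset$.*

*Proof.* Let $e:=(0,\dots,0,1)$. The vertical half-line faces of $C$ are exactly its fibres over the extreme points of $\operatorname{dom}f$. Thus $\operatorname{dom}f$ has no extreme point if and only if $e\notin R(C)$.

If $f=g\,\square\,f0^+$, then $C$ is the closure of $\operatorname{epi}g+0^+C$. Theorem 4 gives $R(C)\cap E(C)=\emptyset$, while Lemma 5 and Proposition 7 give $\operatorname{ext}C\subseteq\operatorname{epi}g\subseteq C$. A vertical half-line face of $C$ would therefore be a face of $\operatorname{epi}g$, so $e\notin R(C)$.

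Conversely, assume both conditions. The set $A:=A(C)+\mathbb R_+e$ is closed, with recession cone $0^+A(C)+\mathbb R_+e$ [11, Corollary 9.1.2]. By Lemma 6, this cone misses $R(C)$. Theorem 1 gives a Minkowski set $M$ between $A$ and $C$. Since $e\in0^+M$ and $M\subseteq\operatorname{epi}f$, it is the epigraph of a Minkowski function $g$. The equality $C=M+0^+C$ yields $f=g\,\square\,f0^+$. ∎

## 4 Intersections of sets of the two types

The set $H$ of Remark 3.1 is the intersection of a Minkowski set with a half-plane. This suggests allowing intersections as well as sums.

**Definition 4.1.** We denote by $\mathcal A_n$ the smallest family of nonempty closed convex subsets of $\mathbb R^n$ with the following properties: it contains the generalized Minkowski sets and the Motzkin decomposable sets, and together with $C_1$ and $C_2$ it contains $\operatorname{cl}(C_1+C_2)$ and, if nonempty, $C_1\cap C_2$.

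**Theorem 10.** *Let $C\subseteq\mathbb R^n$ be a nonempty closed convex set.*

1. *If $C$ contains a line or has empty interior, then $C\in\mathcal A_n$.*
2. *If $n\le2$, then $C$ is the intersection of a generalized Minkowski set and a Motzkin decomposable set.*

*Proof.* 1. Sets with a line are covered by Corollary 2. If $C$ lies in a hyperplane $P$, choose $a\notin P$. Then $C=P\cap(a+\operatorname{cl}\operatorname{cone}(C-a))$, and both sets on the right are Motzkin decomposable.

2. Since $\mathbb R^n$ is of both types, we may assume that $C$ is of neither. Then $n=2$, and $C$ is unbounded and line-free, with nonempty interior. Take $\ell$ as in Lemma 3. Choose affine coordinates in which the second coordinate is $\ell-\min_C\ell$, the origin belongs to $C$, and $(0,1)\in0^+C$. Then $C=\operatorname{epi}f$, where $f\ge0=f(0)$ and $f$ has bounded sublevel sets.

The origin divides the boundary of $C$ into a left and a right branch. If neither contained a half-line, $C$ would be Minkowski. If both did, $\operatorname{ext}C$ would be bounded and $C$ would be Motzkin decomposable. By symmetry, assume that only the left branch contains a half-line.

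Let $C_-$ and $C_+$ be the epigraphs of $f(\min\{x,0\})$ and $f(\max\{x,0\})$. They are line-free closed convex sets, and $C=C_-\cap C_+$. The boundary of $C_-$ consists of the left branch and a horizontal half-line. Hence $\operatorname{ext}C_-$ is bounded, and $C_-$ is Motzkin decomposable. The boundary of $C_+$ consists of the right branch and a horizontal half-line. Its only unbounded one-dimensional face therefore lies on the horizontal axis, which meets $C$ in a bounded set. By Theorem 1 there is a Minkowski set $M$ with $C\subseteq M\subseteq C_+$, and then $C=M\cap C_-$. ∎

## 5 The role of the dimension

Consider the sets
$$
Q_3:=\{(x,y,t)\in\mathbb R^3:\ t\ge0,\ y\ge x^2,\ t(y-x^2)\ge x^2\}
$$
and, for $n\ge4$,
$$
Q_n:=\{(\xi,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R:\ t\ge0,\ \|\xi\|\le1-s,\ t(1-s-\|\xi\|)\ge s^2\}.
$$
They are spectrahedra, and in particular closed and convex. Indeed, they are the respective solution sets of
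$$
\begin{pmatrix}y&x&x\\x&1&0\\x&0&t\end{pmatrix}\succeq0
\qquad\text{and}\qquad
\begin{pmatrix}(1-s)I+W&sI\\sI&tI\end{pmatrix}\succeq0,
\quad\text{where }W:=\begin{pmatrix}0&\xi^{T}\\\xi&0\end{pmatrix}.
$$
For the first, take the Schur complement of the entry $1$. For the second, diagonalize $W$, whose least eigenvalue is $-\|\xi\|$.

**Theorem 11.** *For every $n\ge3$, one has $Q_n\notin\mathcal A_n$.*

Together with Theorem 10, this answers our question.

**Corollary 12.** *The generalized Minkowski sets and the Motzkin decomposable sets generate all nonempty closed convex subsets of $\mathbb R^n$, by finitely many closed sums and intersections, if and only if $n\le2$.*

**Remark 5.1.** The ambient space matters: $Q_n\times\{0\}\in\mathcal A_{n+1}$ by Theorem 10.

To prove Theorem 11, we project onto $\mathbb R^m$, where $m:=n-1$, and examine which boundary points the projection retains. For a nonempty convex set $D\subseteq\mathbb R^m$, not necessarily closed, we write $\overline D$ for its closure and $D(u)$ for the set, possibly empty, of maximizers of $\langle\cdot,u\rangle$ on $D$. Thus $D(u)=D\cap\overline D(u)$. We call the last coordinate of a point of $\mathbb R^m$ its *height*, and put
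$$
S:=\{(\theta,1):\theta\in\mathbb R^{m-1},\ \|\theta\|=1\},\qquad \nu(u):=(-\theta,1)\ \text{ for }u=(\theta,1)\in S.
$$

**Definition 5.1.** Let $D\subseteq\mathbb R^m$ be a nonempty convex set.

For $m=2$, we call $D$ *tame* if no point of $D$ is a limit of extreme points of $\overline D$ lying outside $D$.

For $m\ge3$, we call $u\in S$ a *defect* of $D$ if $D(u)$ has a point of greatest height and $\overline D(u)$ contains a strictly higher point. We call $D$ *tame* if its defects form a meagre subset of $S$.

The next lemma controls the faces which occur when $m\ge3$. Its category argument is that of Fort [2], and its first conclusion is a form of the generic differentiability of convex functions.

**Lemma 13.** *Let $m\ge3$ and let $P\subseteq\mathbb R^m$ be a nonempty closed convex set. Every $u\in S$ outside a meagre set has the following property: if $P(u)$ has more than one point, then it is an interval parallel to $\nu(u)$, and $N_P(z)=\mathbb R_+u$ for every $z$ in its relative interior.*

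We call the vectors $u$ with this property *regular* for $P$.

*Proof.* For every closed ball $V$ with rational centre and radius, the set $\{u\in S:P(u)\cap V\ne\emptyset\}$ is closed. Its boundary in $S$ is therefore nowhere dense. Let $u=(\theta,1)$ avoid these countably many boundaries. Then
$$
\operatorname{dist}(x,P(u'))\to0\quad\text{as }u'\to u\text{ in }S,\qquad\text{for every }x\in P(u).\tag{4}
$$
Assume that $P(u)$ has more than one point. Put $T:=\theta^\perp\times\{0\}$ and $e:=(0,\dots,0,1)$. The decomposition $\mathbb R^m=\mathbb Ru\oplus\mathbb R\nu(u)\oplus T$ is orthogonal, and $T\ne\{0\}$. For a unit vector $\tau\in T$, consider the curve in $S$ given by
$$
u_t:=(\cos t)\,u+(\sin t)\,\tau+(1-\cos t)\,e.
$$
Let $x,y\in P(u)$. By (4), there are $x_t\in P(u_t)$ with $x_t\to x$ as $t\downarrow0$. We have
$$
\langle x_t-y,u_t\rangle\ge0\ge\langle x_t-y,u\rangle.
$$
Subtracting, dividing by $t$ and passing to the limit gives $\langle x-y,\tau\rangle\ge0$. As $\tau$ is arbitrary and $\langle x-y,u\rangle=0$, the vector $x-y$ is parallel to $\nu(u)$.

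Now let $z$ be in the relative interior of $P(u)$, and let $v\in N_P(z)$. Then $v$ is orthogonal to $\nu(u)$ and is normal to $P$ at every point of $P(u)$. Suppose that $v\notin\mathbb Ru$, so that $v=\alpha u+\beta\tau$ with $\beta>0$ and $\tau\in T$ a unit vector. For small $t>0$, the vector $(\cos t)u+(\sin t)\tau$ is a nonnegative combination of $u$ and $v$. With $x$, $y$ and $x_t$ as above, it is thus normal to $P$ at $y$, and
$$
0\le\langle x_t-y,u_t\rangle\le(1-\cos t)\langle x_t-y,e\rangle.
$$
Hence $\langle x-y,e\rangle\ge0$ for all $x,y\in P(u)$. This is impossible, because $\langle\nu(u),e\rangle=1$. We conclude that $N_P(z)\subseteq\mathbb Ru$. Finally, $-u\in N_P(z)$ would give $P=P(u)$ and thus $T\subseteq N_P(z)$, contrary to that inclusion. ∎

In the planar case we shall use the fact that a closed convex subset of $\mathbb R^2$ has a closed set of extreme points.

**Lemma 14.** *A nonempty convex set $D\subseteq\mathbb R^m$, $m\ge2$, is tame in each of the following cases:*

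1. *$D$ is closed.*
2. *$\overline D$ contains a line.*
3. *$D$ has no extreme point.*
4. *$D$ is a cone.*

*Proof.* Let $m=2$. In cases 1, 2 and 4, no extreme point of $\overline D$ lies outside $D$. In case 3, a limit of extreme points of $\overline D$ is extreme in $\overline D$, so it cannot belong to $D$.

Let $m\ge3$. In case 1 there are no defects. In case 2 all defects are orthogonal to the line, and a hyperplane through the origin meets $S$ in a nowhere dense subset of $S$.

For the other two cases, suppose that $u$ is a defect which is regular for $\overline D$. Then $\overline D(u)$ is an interval parallel to $\nu(u)$, so the highest point of the face $D(u)$ is an extreme point of $D$. Thus no such $u$ exists in case 3. In case 4, the cone $\overline D(u)$ contains a point of positive height, so $\nu(u)\in\overline D$. For every $u'=(\theta',1)\in S$ different from $u=(\theta,1)$, we have
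$$
\langle\nu(u),u'\rangle=1-\langle\theta,\theta'\rangle>0,
$$
whence $\overline D(u')=\emptyset$. So there is at most one regular defect. As $S$ has no isolated points, Lemma 13 shows in both cases that the set of defects is meagre. ∎

**Lemma 15.** *If $D_1,D_2\subseteq\mathbb R^m$ are tame, then so is $D:=D_1+D_2$.*

*Proof.* By Lemma 14, we may assume that $\overline D$ is line-free. Then Lemma 5 applies to $\overline D_1$ and $\overline D_2$, and $\overline D=\overline D_1+\overline D_2$.

Let $m=2$, and suppose that points $p_k\in(\operatorname{ext}\overline D)\setminus D$ converge to $p\in D$. Write $p_k=a_k+b_k$ with $a_k\in\operatorname{ext}\overline D_1$ and $b_k\in\operatorname{ext}\overline D_2$. These sequences are bounded, so we may assume that $a_k\to a$ and $b_k\to b$. The point $p$ is extreme in $\overline D$, so $p=a+b$ is its only decomposition. Since $p\in D_1+D_2$, it follows that $a\in D_1$ and $b\in D_2$. Tameness gives $a_k\in D_1$ and $b_k\in D_2$ for large $k$. Then $p_k\in D$, a contradiction.

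Let $m\ge3$. For every $u\in S$,
$$
D(u)=D_1(u)+D_2(u),\qquad\overline D(u)=\overline D_1(u)+\overline D_2(u).
$$
If $x_1+x_2$ has greatest height in $D(u)$, with $x_i\in D_i(u)$, then each $x_i$ has greatest height in $D_i(u)$. If $y_1+y_2$ is higher, with $y_i\in\overline D_i(u)$, then some $y_i$ is higher than $x_i$. So every defect of $D$ is a defect of $D_1$ or of $D_2$. ∎

**Lemma 16.** *If $D_1,D_2\subseteq\mathbb R^m$ are tame and $D:=D_1\cap D_2$ is nonempty, then $D$ is tame.*

*Proof.* Recall that a convex set and its closure have the same interior. Hence every point of $\overline D_i\setminus D_i$ is a boundary point of $\overline D_i$.

Let $m=2$, and suppose that points $p_k\in(\operatorname{ext}\overline D)\setminus D$ converge to $p\in D$. We may assume that they are distinct and that none belongs to $D_1$. No three of them are collinear, so $\overline D_1$ has nonempty interior. Since $D_1$ is tame, there is a closed disc $V$, with centre $p$ and radius $r>0$, such that $V\cap\operatorname{ext}\overline D_1\subseteq D_1$.

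The smallest face $F_k$ of $\overline D_1$ containing $p_k$ has dimension at most one. It is not contained in $V$, for otherwise it would be the convex hull of points of $D_1$. Thus, for large $k$, the set $F_k\cap V$ is a segment of length at least $r/2$. Distinct one-dimensional faces share at most one point, and $\overline D_1\cap V$ has finite perimeter. So there are only finitely many distinct faces $F_k$. One of them contains three of the points $p_k$, a contradiction.

Let $m\ge3$, and let $u$ be a defect of $D$ which is regular for $\overline D$, $\overline D_1$ and $\overline D_2$. By Lemma 13, it suffices to prove that $u$ is a defect of $D_1$ or of $D_2$. Let $x$ be the highest point of $D(u)$, and let $y\in\overline D(u)$ be higher. The half-open segment $(x,y]$ misses $D$. Since $D_1$ and $D_2$ are convex and contain $x$, one of them, say $D_1$, misses $(x,y]$.

The midpoint $z$ of this segment is then a boundary point of $\overline D_1$. By regularity for $\overline D$,
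$$
\{0\}\ne N_{\overline D_1}(z)\subseteq N_{\overline D}(z)=\mathbb R_+u.
$$
Hence $[x,y]\subseteq\overline D_1(u)$. By regularity for $\overline D_1$, the set $\overline D_1(u)$ is an interval. Its convex subset $D_1(u)$ contains $x$ and misses $(x,y]$, so $x$ is the highest point of $D_1(u)$. Thus $u$ is a defect of $D_1$. ∎

*Proof of Theorem 11.* Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the last coordinate, and let $e_n$ be the last unit coordinate vector. We first prove that $\pi(C)$ is tame for every $C\in\mathcal A_n$.

Let $C$ be any nonempty closed convex set. The projection $\pi(C)$ is closed if $0^+C$ contains both of $\pm e_n$ or neither of them [11, Theorem 9.1]. It contains a line if $C$ contains a line not parallel to $e_n$. In these cases it is tame by Lemma 14. In an induction on the construction of $C\in\mathcal A_n$, we therefore need only treat the steps in which $C$ is line-free and one of $\pm e_n$ belongs to $0^+C$. There are four possibilities.

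* If $C$ is generalized Minkowski, then it is Minkowski. Its fibre over an extreme point of $\pi(C)$ would be a half-line face. So $\pi(C)$ has no extreme point, and Lemma 14 applies.
* If $C$ is Motzkin decomposable, then $\pi(C)$ is the sum of a compact convex set and a convex cone. Lemmas 14 and 15 apply.
* If $C=\operatorname{cl}(C_1+C_2)$, with $\pi(C_1)$ and $\pi(C_2)$ tame, then $C=C_1+C_2$ by Lemma 5. Hence $\pi(C)=\pi(C_1)+\pi(C_2)$, and Lemma 15 applies.
* If $C=C_1\cap C_2$, with $\pi(C_1)$ and $\pi(C_2)$ tame, then all nonempty fibres of $C_1$ and $C_2$ are intervals unbounded in one common direction. Two such fibres over the same point must meet. Hence $\pi(C)=\pi(C_1)\cap\pi(C_2)$, and Lemma 16 applies.

It remains to check that $D:=\pi(Q_n)$ is not tame. For $n=3$,
$$
D=\{(x,y):y>x^2\}\cup\{(0,0)\}.
$$
The origin belongs to $D$ and is the limit of the extreme points $(1/k,1/k^2)$ of $\overline D$, none of which belongs to $D$. For $n\ge4$,
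$$
D=\{(\xi,s):\|\xi\|<1-s\}\cup\{(\xi,0):\|\xi\|=1\}.
$$
For every $u=(\theta,1)\in S$, we have
$$
\overline D(u)=\{((1-s)\theta,s):s\le1\},\qquad D(u)=\{(\theta,0)\}.
$$
Thus every point of $S$ is a defect of $D$. By Baire's theorem, $S$ is not meagre in itself. In both cases $D$ is not tame, and so $Q_n\notin\mathcal A_n$. ∎
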